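# Universal information routing in weakly coupled oscillator networks by driving a single node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective dynamics shape how a network routes information, and a local intervention can redirect communication between distant units. Which routing patterns can be obtained in this way? Here we show that for weakly coupled phase oscillators the wiring needs only to be strongly connected. We assume analytic coupling and phase response functions with nonzero first harmonics, and frequencies in a set whose relative measure tends to one as the coupling weakens. An arbitrarily weak open-loop input to any single oscillator then approximates every smooth deformation of the state space. In the weak-noise limit, a periodic input makes the network, sampled once per period, emulate any stable linear network of the same size whose interaction matrix has positive determinant. Delayed mutual information and transfer entropy are reproduced to any accuracy, and one input can install finitely many such patterns as coexisting attractors. For sufficiently weak coupling and independent noise of equal strength, every assignment of directions to the pairs of nodes also occurs as a time-averaged routing pattern. The inputs may be very long, and the noise must be weak relative to the chosen input.

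---

Neural circuits change their lines of communication much faster than they change their anatomy. Oscillations have long been proposed as the means by which they do so [1,2], and models show that changes in synchrony can reverse information transfer in a fixed circuit [3,4]. Kirst, Timme and Battaglia [5] gave this idea a general form. They regarded signals as small fluctuations around a collective reference state and computed the resulting *information routing pattern* (IRP) from delayed mutual information [6] and transfer entropy [7]. Their examples show that an intervention in one module can reverse communication between two others. They suggested that routing could be designed by controlling the reference state.

This leaves open how far such design can go. The wiring might allow a few patterns or many, and a single node might have access to only some of them. Numerical studies have found further examples of rerouting by local stimulation [8,9]. The general design results known to us use distributed access. They tune weights and frequencies across the network to prescribe phase relations [10], vary the link weights in time to compute linear maps [11], or send a common input to all members of an uncoupled ensemble [12]. The same holds for the control of entire flow maps [13]. On the $N$-torus, Agrachev and Sarychev obtain uniform approximation of diffeomorphisms with a system of $4N$ inputs acting on all coordinates [14]. Agrachev and Kazandjian treat volume-preserving maps for systems with a divergence-free drift [15].

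Here we prove that one scalar input, of arbitrarily small amplitude and attached to one node, is enough. The result holds on every strongly connected wiring diagram, at weak coupling and for most frequencies. We use it to determine the closure of the set of sampled weak-noise IRPs, which contains the pattern of every stable periodic state of every network of $N$ phase oscillators. The couplings are never changed, the state is never measured, and the input does not depend on the signals being routed.

## I. Information Routing in Driven Oscillator Networks

We consider the phase model of [5] with $N\ge2$ oscillators and an input $u(t)$ at node 1,

$$
\dot\phi_i=\omega_i+\kappa\sum_{j\ne i}\gamma_{ij}(\phi_i-\phi_j)+\delta_{i1}Z(\phi_1)\,u(t)+\epsilon\sum_k\varsigma_{ik}\xi_k .
\tag{1}
$$

The state lies on the torus $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$. The $\xi_k$ are independent standard white noises and the matrix $\varsigma$ is invertible. Inputs are deterministic and piecewise constant. Throughout we assume the following.

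* The coupling functions $\gamma_{ij}$ and the phase response $Z$ are real analytic and $2\pi$-periodic.
* The first Fourier coefficient of $Z$ is nonzero.
* Each $\gamma_{ij}$ either vanishes identically or has first Fourier coefficient $\hat\gamma_{ij}\neq0$. In the second case there is a *link* $j\to i$.

This includes Kuramoto and Kuramoto–Sakaguchi networks with arbitrary weights. The wiring is *strongly connected* if directed paths lead from every node to every other node.

Let $u$ have period $T$. A *stable state* is a $T$-periodic noiseless solution $\phi^{(\rm ref)}$ on the torus whose Floquet multipliers all lie inside the unit circle. For weak noise, the rescaled fluctuations $(\phi-\phi^{(\rm ref)})/\epsilon$ follow

$$
\dot x=J(t)x+\varsigma\xi ,
\tag{2}
$$

where $J(t)$ is the Jacobian along the reference state. In the periodically stationary regime of (2) we define, for $i\ne j$ and delay $d>0$,

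$$
\mathrm{dMI}_{ij}(t,d)=I\big(x_i(t);x_j(t+d)\big),\qquad
\mathrm{dTE}_{i\to j}(t,d)=I\big(x_i(t);x_j(t+d)\mid x_j(t)\big).
\tag{3}
$$

These are the weak-noise limits of the corresponding quantities for the phases in (1) (Methods).

## II. Programming a Network from a Single Node

Call the network *quasi-periodic* if a smooth change of coordinates $\phi=\Psi(\theta)=\theta+\psi(\theta)$ turns its free motion ($u=\epsilon=0$) into $\dot\theta=\Omega$, with rationally independent mean frequencies $\Omega_i$. KAM theory provides such networks. For almost every $\Omega$ and all small $\kappa$, it gives intrinsic frequencies $\omega(\Omega,\kappa)=\Omega+O(\kappa)$ for which the free motion has this form (Methods).

Without noise, an input of finite duration defines a map from initial to final phases. This map belongs to $\mathrm{Diff}_0(\mathbb T^N)$, the group of diffeomorphisms isotopic to the identity.

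**Definition.** A quasi-periodic network is *programmable* if, for every $\eta>0$, the maps generated by inputs with $|u|\le\eta$ are dense in $\mathrm{Diff}_0(\mathbb T^N)$ in the $C^\infty$ topology.

Approximation of derivatives is essential here, because the derivative of the map transports the fluctuations.

**Theorem 1 (one node suffices).** *Fix the functions $\gamma_{ij}$ and $Z$. If the wiring is strongly connected, then the following hold.*

*(a) For almost every $\Omega\in\mathbb R^N$ there is $\kappa_0>0$ such that the network with frequencies $\omega(\Omega,\kappa)$ is programmable for all $0<\kappa<\kappa_0$.*

*(b) In any bounded box of intrinsic frequencies $\omega$, the network is programmable on a set whose relative measure tends to one as $\kappa\downarrow0$.*

*Both statements hold simultaneously for all choices of the driven node. If the wiring is not strongly connected, no choice of $\omega$ and $\kappa$ is programmable.*

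The proof is in Supplementary Sections 1 and 2. The link weights need not be generic. The theorem applies, for example, to a directed ring, to an all-to-all network with equal weights, and to a chain driven at one end.

## III. Mechanism of Remote Programming

Theorem 1 rests on a criterion that does not require weak coupling.

**Proposition 1.** *A quasi-periodic network (1) is programmable if*

* **(C1)** *the $N$ functions $\partial\theta_m/\partial\phi_1$ are linearly independent, and*
* **(C2)** *the function $\phi_1=\Psi_1(\theta)$ is not invariant under any nonzero translation of the torus.*

The first condition says that node 1 affects every combination of the collective phases $\theta_m$. The second says that every shift of these phases eventually shows at node 1. Paths leaving node 1 provide (C1), and paths returning to it provide (C2).

Three effects combine in the proof. First, waiting is a resource: the free motion comes arbitrarily close to every translation of $\theta$, so it can be undone without any input. Second, suitably timed pulses extract the $\phi_1$-component of any motion that the network can already perform. Third, waiting before and after this extraction changes the direction in which it acts. Products of these extractions multiply an available motion by an arbitrary function of the state, and this generates all motions.

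## IV. Universal Information Routing Patterns

Sampled once per period, the fluctuations (2) around a stable state obey

$$
x\big((n+1)T\big)=A\,x(nT)+w_n ,
\tag{4}
$$

with independent centered Gaussian vectors $w_n$ of covariance $Q$. We call $(A,Q)$ the *effective network* of the state. It determines the measures (3) at $t=0$ and all delays $nT$. These measures and their sums over $n\ge1$ depend continuously on $(A,Q)$, and they do not change when $Q$ is multiplied by a positive number.

Every effective network is *admissible*, meaning that $A$ has spectral radius below one, $\det A>0$, and $Q$ is positive definite. These properties follow from stability, Liouville's formula and the invertibility of $\varsigma$. Up to approximation and the scale of $Q$, there is no further restriction.

**Theorem 2 (universal routing).** *Consider a programmable network. Let $(A_\sigma,Q_\sigma)$, $\sigma=1,\dots,r$, be admissible pairs of $N\times N$ matrices, and let $\eta,\delta>0$. There is an input with $|u|\le\eta$ and some period $T$ under which the network has $r$ distinct stable states whose effective networks $(\tilde A_\sigma,\tilde Q_\sigma)$ satisfy*

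$$
\|\tilde A_\sigma-A_\sigma\|<\delta,\qquad \|\tilde Q_\sigma/T-Q_\sigma\|<\delta .
$$

*Together, these states attract all initial phases outside a set of relative volume at most $\delta$.*

The proof is in Supplementary Section 3. For $r=1$, the input selects the desired IRP from nearly every initial condition. For $r>1$, one input installs a prescribed repertoire, within which the collective state selects the pattern as in [5].

Two choices illustrate the range of the theorem.

*Arbitrary weighted graphs.* Prescribe numbers $\tau_{ij}\ge0$ for $i\ne j$, with sum below $1/6$ nat. Put

$$
A_{jj}=\tfrac12,\qquad A_{ji}=\sqrt{\tfrac34\big(1-e^{-2\tau_{ij}}\big)},\qquad Q=I-AA^{\mathsf T}.
$$

The off-diagonal part of $A$ has norm below $1/2$, so the pair is admissible. Its stationary covariance is $I$. The one-step transfer entropy from $i$ to $j$ is therefore $-\frac12\log(1-\frac43A_{ji}^2)=\tau_{ij}$. All $N(N-1)$ transfer entropies can thus be assigned independently, even on a ring with only $N$ links.

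*Switchboards.* Given a permutation $\pi$, let $A$ be $\rho$ times the corresponding permutation matrix, with one sign changed if needed to make the determinant positive. Take $0<\rho<1$ and $Q=I$. The one-step transfer entropy is $-\frac12\log(1-\rho^2)$ from $i$ to $\pi(i)\neq i$, and zero for all other pairs. Arbitrarily many bits can be sent along the selected routes with arbitrarily little crosstalk.

## V. Time-Averaged Information Routing

Universality persists, up to an error that vanishes with the coupling, when all times and delays are observed. Let $G$ be a matrix whose eigenvalues have negative real parts. Write $\mathrm{dMI}^G_{ij}(s)$ and $\mathrm{dTE}^G_{i\to j}(s)$ for the curves of the stationary linear network $\dot Y=GY+\varsigma\xi$.

**Theorem 3 (emulation at all delays).** *Fix strongly connected couplings, a vector $\Omega$ as in Theorem 1(a), a matrix $G$ as above, and $\delta>0$. For all sufficiently small $\kappa>0$ and every $\eta>0$, there are a $T$-periodic input with $|u|\le\eta$, a stable state and a time unit $L>0$ such that, for all $i\ne j$,*

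$$
\frac1T\int_0^T\!\!\int_0^\infty\Big|\mathrm{dTE}_{i\to j}(t,Ls)-\mathrm{dTE}^G_{i\to j}(s)\Big|\,ds\,dt<\delta ,
\tag{5}
$$

*and the same bound holds for $\mathrm{dMI}_{ij}$.*

In [5], the direction of routing is read from differences of delay-integrated curves. Their time averages are

$$
\delta\mathrm{TE}_{ij}=\frac1T\int_0^T\!\!\int_0^\infty\big[\mathrm{dTE}_{i\to j}(t,d)-\mathrm{dTE}_{j\to i}(t,d)\big]\,\mathrm dd\,\mathrm dt ,
$$

and likewise $\delta\mathrm{MI}_{ij}$.

**Corollary 1.** *Fix couplings and $\Omega$ as in Theorem 3, and let $\varsigma=I$. Given an antisymmetric matrix $\Delta$ and a tolerance, for all sufficiently small $\kappa>0$ an arbitrarily weak input produces a stable state in which positive multiples of $\delta\mathrm{MI}$ and of $\delta\mathrm{TE}$ lie within that tolerance of $\Delta$. In particular, for all sufficiently small $\kappa>0$, one fixed network realizes each of the $2^{N(N-1)/2}$ assignments of directions to its pairs of nodes, in both measures at once.*

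Both statements are proved in Supplementary Section 4. The assignments include routing loops and flows directed against the physical links.

## VI. Routing of Finite-Amplitude Messages

Programmability also gives routing in an operational sense, without linearization. Choose $n$ disjoint closed arcs of positive length on the circle. A node holds the symbol $a\in\{1,\dots,n\}$ when its phase lies in arc $a$.

**Corollary 2.** *Consider a programmable network, a bound $\eta>0$, and any function $h:\{1,\dots,n\}^N\to\{1,\dots,n\}^N$. There is one input of finite duration with $|u|\le\eta$ that takes every initial word $w$ to $h(w)$, with error probability at most $Ce^{-c/\epsilon^2}$. The constants $C,c>0$ depend on the network and the input, but not on $\epsilon$ or on the initial phases within the arcs.*

For example, with $n=2^{k(N-1)}$, every node can send $k$ separate bits to every other node at once (Supplementary Section 5).

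## VII. Limits of Phase-Locked Routing

The programmable networks above are not synchronized when left alone. Phase locking is more restrictive in two ways.

First, switching between locked states offers too few choices. With sinusoidal coupling, the locking conditions are $2(N-1)$ quadratic equations in the sines and cosines of the relative phases. Bézout's theorem allows at most $4^{N-1}$ nondegenerate locked states (cf. [16]). For $N\ge5$ this is fewer than the number of patterns in Corollary 1.

Second, a locked network under weak input cannot preserve two independent signals for long.

**Proposition 2.** *Suppose the free network has a phase-locked state whose Jacobian has a simple zero eigenvalue, with all other eigenvalues in the open left half-plane. There are $\eta,C,c>0$ with the following property. For every input with $|u|\le\eta$ and every initial condition within $\eta$ of this state, the two largest singular values of the linearized flow over time $t$ satisfy $s_1s_2\le Ce^{-ct}$.*

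## VIII. Discussion

Remote rerouting was discovered in [5] through particular examples. The results above show that, in weakly coupled quasi-periodic networks, it is typically universal. A single node has access to all admissible effective networks, whatever the strongly connected wiring. One consequence is that the sampled weak-noise IRP of such a network, measured to finite accuracy under an unknown input, cannot by itself distinguish one strongly connected wiring from another.

The results also separate two roles of collective dynamics. Attraction to a reference state makes a routing pattern reproducible. Freedom to choose the pattern comes here from the neutral directions of the undriven motion, which allow the effects of a weak input to accumulate. The input then supplies the attraction as well.

There are three main limitations. The proofs give no bound on the duration of the input, and we make no claim about communication rates at fixed noise. The parameter sets supplied by KAM theory have large measure but are not open, although each individual design tolerates small parameter changes by continuity. Finally, the theorems concern the phase model (1). Terms neglected in a phase reduction may matter during long inputs. Finding the shortest input for a given pattern is a natural next problem, and we expect the wiring to matter strongly there.

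## Methods

*Quasi-periodic motion.* We use the KAM theorem for vector fields on a torus, with parameters [17–19], in the following form. Let $g:\mathbb T^N\to\mathbb R^N$ be real analytic. Let $\mathcal D$ be a compact set of vectors satisfying $|k\cdot\Omega|\ge c|k|^{-N}$ for all $k\in\mathbb Z^N\setminus\{0\}$, with one constant $c>0$. For $\Omega\in\mathcal D$ there are $\omega(\Omega,\kappa)$ and a zero-mean periodic function $\psi(\theta;\Omega,\kappa)$ with

$$
\Omega+\Omega\cdot\nabla\psi=\omega+\kappa\,g(\theta+\psi).
\tag{6}
$$

They are real for real arguments. They are holomorphic and bounded, uniformly in $\Omega\in\mathcal D$, for $\kappa$ in a fixed disc and $\theta$ in a fixed complex strip. At $\kappa=0$ one has $\omega=\Omega$ and $\psi=0$. The map $\Omega\mapsto\omega-\Omega$ is Lipschitz on $\mathcal D$, with a constant that tends to zero with $\kappa$. Almost every $\Omega$ satisfies the Diophantine condition for some $c$. We apply this with $g_i=\sum_j\gamma_{ij}(\phi_i-\phi_j)$.

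*Central polynomials.* We also use the theorem of Formanek and Razmyslov [20,21]. For each $N$ there is a polynomial in noncommuting variables, without constant term, whose values on real $N\times N$ matrices are always multiples of the identity and are not all zero.

*Weak-noise limit.* Start (1) on a stable state, lift the phases to $\mathbb R^N$, and put $x^\epsilon=(\phi-\phi^{(\rm ref)})/\epsilon$. Its drift is Lipschitz uniformly in $\epsilon$ and equals $J(t)x+O(\epsilon|x|^2)$. On a finite time interval, $x^\epsilon$ therefore converges in mean square to the solution of (2) started at zero. By Girsanov's theorem, the relative entropy of their path laws is $O(\epsilon^2)$.

Let $V^\epsilon$ be a vector of distinct coordinates taken at times $t>0$ and $t+d$, and let $p$ be its nondegenerate Gaussian limit density. Its differential entropy is $-\mathrm{KL}(V^\epsilon\|p)-\mathbb E\log p(V^\epsilon)$, which converges to the entropy of $p$. Reduction modulo $2\pi/\epsilon$ changes this entropy by at most the entropy of the integer winding vector. That vector has second moment $O(\epsilon^2)$, so its entropy tends to zero. Hence both information measures converge. Replacing $t$ by $t+nT$ and then letting $n\to\infty$ gives (3).

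*A Gaussian bound.* Consider a linear Gaussian process with bounded covariance $\Sigma(t)$. Suppose that over a lag $s$ its propagator satisfies $\|\Phi\|\le Ce^{-cs}$, and that the accumulated noise has covariance $Q_s\ge c\min(s,1)I$. Both measures are at most the mutual information between the full states, which is

$$
\tfrac12\log\det\big(I+Q_s^{-1}\Phi\Sigma\Phi^{\mathsf T}\big)\le\frac N2\log\Big(1+\frac{C'e^{-2cs}}{\min(s,1)}\Big).
\tag{7}
$$

This bound is integrable on $(0,\infty)$ and summable over positive integer lags. It is unaffected by invertible time-dependent linear changes of coordinates.

## Supplementary Information

### 1. Proof of Proposition 1

Write $f$ for the free vector field and $\partial_1=\partial/\partial\phi_1$. Closures are taken in the $C^\infty$ topology. The words *constant* and *translation* refer to the coordinates $\theta$.

Step 1 is the standard saturation argument for systems with recurrent drift [22,23]. The use of rank-one matrices in Step 3 is related to Brockett's analysis of linear feedback systems [24]. Control of a whole network through one site also has a finite-dimensional counterpart in quantum spin networks [25].

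**Step 1: the available vector fields.** Fix $\eta>0$. Let $\mathcal G$ be the closure, within the diffeomorphism group, of the maps generated by inputs with $|u|\le\eta$. Concatenation of inputs makes $\mathcal G$ a semigroup. By Kronecker's theorem it contains all translations. Put

$$
\mathfrak w=\{X:\ e^{tX}\in\mathcal G\text{ for all }t\ge0\},\qquad \mathfrak g=\mathfrak w\cap(-\mathfrak w).
$$

Flows depend continuously on their vector fields, and $(e^{tX/n}e^{tY/n})^n\to e^{t(X+Y)}$ with all derivatives. Thus $\mathfrak w$ is a closed convex cone and $\mathfrak g$ is a closed vector space. Conjugating flows shows that $\mathfrak g$ is invariant under the flow of each of its elements. Differentiating this invariance shows that $\mathfrak g$ is a Lie algebra.

All constant fields belong to $\mathfrak g$, including $f$. Since $f\pm\eta Z(\phi_1)\partial_1\in\mathfrak w$, we obtain $Z(\phi_1)\partial_1\in\mathfrak g$.

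It suffices to show that $\mathfrak g$ contains every smooth vector field. Indeed, each element of $\mathrm{Diff}_0$ is the time-one map of a smooth time-dependent field, and hence a limit of products of autonomous flows.

**Step 2: extracting one component.** The field $\sum_i\partial/\partial\phi_i$ commutes with $f$, because the couplings depend only on phase differences. In the coordinates $\theta$ it is therefore constant along a dense orbit, and hence constant. So it lies in $\mathfrak g$, and its flow gives $Z(\phi_1+a)\partial_1\in\mathfrak g$ for all $a$. Integrating against $\cos a$ and $\sin a$, and then taking a bracket, yields

$$
X_c=\cos\phi_1\,\partial_1\in\mathfrak g,\qquad X_s=\sin\phi_1\,\partial_1\in\mathfrak g,\qquad [X_c,X_s]=\partial_1\in\mathfrak g .
$$

Let $Y$ have components $Y^j$ in the coordinates $\phi$, let $a=a(\phi_1)$, and let primes denote $\partial_1$. With $\mathrm{ad}_XY=[X,Y]$, direct calculation gives

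$$
\begin{aligned}
(\mathrm{ad}_{a\partial_1}^2Y)^j&=a^2(Y^j)''+aa'(Y^j)' \qquad (j\ne1),\\
(\mathrm{ad}_{a\partial_1}^2Y)^1&=a^2(Y^1)''-aa'(Y^1)'+(a'^2-aa'')Y^1 .
\end{aligned}
$$

Consequently

$$
\big(\mathrm{ad}_{X_c}^2+\mathrm{ad}_{X_s}^2-\mathrm{ad}_{\partial_1}^2\big)Y=2Y^1\partial_1 .
\tag{8}
$$

The operator on the left is the Casimir operator of the algebra $\mathfrak{sl}_2$ acting at node 1. By (8), $\mathfrak g$ is invariant under the pointwise projection $\Pi Y=Y^1\partial_1$. In the coordinates $\theta$,

$$
\Pi(\theta)=b(\theta)\alpha(\theta)^{\mathsf T},\qquad b=\partial\theta/\partial\phi_1,\qquad \alpha=\nabla\Psi_1,\qquad \alpha^{\mathsf T}b=1 .
$$

**Step 3: matrix multipliers.** Let $\mathcal A$ be the set of smooth real matrix functions $M(\theta)$ with $M\mathfrak g\subset\mathfrak g$. It is a closed, translation-invariant algebra containing $I$ and $\Pi$. For $X\in\mathfrak g$ it is also invariant under the Lie derivative

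$$
\mathcal L_XM=(X\cdot\nabla)M+M\,DX-DX\,M ,
\tag{9}
$$

because $(\mathcal L_XM)Y=[X,MY]-M[X,Y]$.

We claim that at each point the elements of $\mathcal A$ take every matrix value. By translation invariance, these values form an algebra that is independent of the point and contains every $\Pi(\theta)$. Join any two points $\theta,\theta'$ by a fine chain $\theta^0=\theta,\dots,\theta^n=\theta'$. By uniform continuity, all the numbers $\alpha(\theta^k)^{\mathsf T}b(\theta^{k+1})$ are positive. Hence $\Pi(\theta^0)\cdots\Pi(\theta^n)$ is a nonzero multiple of $b(\theta)\alpha(\theta')^{\mathsf T}$.

The vectors $b(\theta)$ span $\mathbb R^N$ by (C1). The vectors $\alpha(\theta')$ span $\mathbb R^N$ by (C2), since a vector orthogonal to all of them would generate translations preserving $\Psi_1$. This proves the claim.

**Step 4: a nonconstant scalar multiplier.** Choose a point $p$ with $\phi_1=0$. There $X_s$ vanishes and $DX_s=\Pi$. Since $N\ge2$, the matrix $\Pi(p)$ is not scalar. By Step 3 there is $M_0\in\mathcal A$ such that $M_0(p)$ does not commute with $\Pi(p)$. Then $(\mathcal L_{X_s}M_0)(p)\ne0$ by (9).

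Write $X_s=\frac12(X_+-X_-)$ with $X_\pm=(1\pm\sin\phi_1)\partial_1\in\mathfrak g$. For at least one sign, $\mathcal L_{X_\pm}M_0$ is nonzero at $p$. The corresponding field $X_\pm$ has a point $p'$ at which it vanishes together with its derivative. By (9), $\mathcal L_{X_\pm}M_0$ vanishes at $p'$.

Now consider the ideal of elements of $\mathcal A$ that vanish at $p'$. Its values at $p$ form a nonzero two-sided ideal of the full matrix algebra, and so include all matrices. Substitute elements of this ideal into a central polynomial, choosing their values at $p$ so that the result is nonzero there. We obtain $cI\in\mathcal A$ for a scalar function $c$ with $c(p')=0\ne c(p)$.

**Step 5: all scalar multipliers.** Let $\mathcal C=\{c:\ cI\in\mathcal A\}$. This is a closed, translation-invariant real algebra. Its complexification therefore contains every Fourier mode that occurs in one of its elements. The vectors $k$ for which it contains $e^{\mathrm ik\cdot\theta}$ form a subgroup $\Lambda\subset\mathbb Z^N$, and $\Lambda\neq\{0\}$ by Step 4. Every element of $\mathcal C$ is invariant under translations in

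$$
H=\{s\in\mathbb T^N:\ e^{\mathrm ik\cdot s}=1\text{ for all }k\in\Lambda\}.
$$

Fix $k\in\Lambda\setminus\{0\}$. By (9), $\mathcal C$ is invariant under differentiation along any $X\in\mathfrak g$. Hence

$$
k\cdot X=-\mathrm i\,e^{-\mathrm ik\cdot\theta}\,(X\cdot\nabla)e^{\mathrm ik\cdot\theta}\in\mathcal C .
$$

Apply this to $M\partial_1$, $MX_c$ and $MX_s$, with $M\in\mathcal A$. It follows that $k\cdot Mb$ and $e^{\mathrm i\phi_1}\,k\cdot Mb$ are both $H$-invariant. At any given point, Step 3 provides an $M$ with $k\cdot Mb\ne0$. Thus $e^{\mathrm i\phi_1}$ is $H$-invariant.

By (C2), $H$ is trivial, and so $\Lambda=\mathbb Z^N$. Trigonometric polynomials are dense, so $\mathcal C$ contains all smooth functions. Since $\mathfrak g$ contains the constant fields, it contains all smooth fields. ∎

### 2. Proof of Theorem 1

If the wiring is not strongly connected, some nonempty proper set of nodes receives no link from outside. For every input, the final phases in this set depend only on its own initial phases. This property passes to limits and fails for some elements of $\mathrm{Diff}_0$. The network is therefore not programmable.

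Now assume strong connectivity, and take $\Psi$ from (6). We verify (C1) and (C2) by computing leading Fourier coefficients. Let $\ell(m,i)$ be the length of a shortest directed path from $m$ to $i$, and let $e_i$ be the unit vectors of $\mathbb Z^N$.

**Locality of the expansions.** For small $\kappa$ the inverse of $\Psi$ has the form $\theta=\phi+\chi(\phi)$, with $\chi$ analytic in $(\phi,\kappa)$. Superscripts $(n)$ denote Taylor coefficients in $\kappa$. Equation (6) and the identity $f\cdot\nabla\theta_i=\Omega_i$ give, for $n\ge1$,

$$
\Omega\cdot\nabla\psi_i^{(n)}=\omega_i^{(n)}+\sum_j\big[\gamma_{ij}(\theta_i-\theta_j+\psi_i-\psi_j)\big]^{(n-1)},
\tag{10}
$$

$$
\Omega\cdot\nabla\chi_i^{(n)}=-\omega_i^{(n)}-\delta_{n1}g_i-\sum_{j,l}\gamma_{jl}(\phi_j-\phi_l)\frac{\partial\chi_i^{(n-1)}}{\partial\phi_j}-\sum_{a=1}^{n-1}\omega^{(a)}\cdot\nabla\chi_i^{(n-a)} .
\tag{11}
$$

Call a set of nodes *rooted at $i$* if it contains $i$ and each of its nodes has a path to $i$ inside the set. We claim that $\psi_i^{(n)}$ and $\chi_i^{(n)}$ are finite sums of functions, each depending only on the phases in a set rooted at $i$ with at most $n+1$ nodes.

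This follows by induction. A term in (10) involves a link $j\to i$ and factors rooted at $i$ or $j$ whose orders sum to $n-1$. It therefore involves at most $2+(n-1)$ nodes. A term in (11) adds at most one node $l$, linked to a node $j$ already present. Finally, inverting $\Omega\cdot\nabla$ mode by mode introduces no new variables.

In particular, for $m\ne i$, dependence on node $m$ cannot appear before order $\ell(m,i)$. At that order, each term depending on $m$ involves only the nodes of one shortest path from $m$ to $i$.

**Leading coefficients.** Let $\ell=\ell(m,i)\ge1$. Denote by $\mu_{im}$ and $\nu_{im}$ the Fourier coefficients of $\psi_i^{(\ell)}$ and $\chi_i^{(\ell)}$ at the mode $e_i-e_m$. For $\ell=1$,

$$
\mu_{im}=-\nu_{im}=\frac{\hat\gamma_{im}}{\mathrm i(\Omega_i-\Omega_m)} .
$$

Let $\ell\ge2$. The only terms of (10) that depend on $\theta_m$ are $-\gamma_{ij}'(\theta_i-\theta_j)\psi_j^{(\ell-1)}$ with $\ell(m,j)=\ell-1$. The part of $\psi_j^{(\ell-1)}$ that depends on $\theta_m$ does not involve $\theta_i$. So only the first harmonic of $\gamma_{ij}$ contributes to the mode $e_i-e_m$.

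Similarly, the only terms of (11) that depend on $\phi_m$ are $-\gamma_{jm}(\phi_j-\phi_m)\,\partial\chi_i^{(\ell-1)}/\partial\phi_j$ with $\ell(j,i)=\ell-1$. Here $\chi_i^{(\ell-1)}$ does not involve $\phi_m$, so again only the first harmonic contributes. Summing over the indicated nodes $j$,

$$
(\Omega_i-\Omega_m)\mu_{im}=-\sum_j\hat\gamma_{ij}\mu_{jm},\qquad
(\Omega_i-\Omega_m)\nu_{im}=\sum_j\hat\gamma_{jm}\nu_{ij}.
$$

Solving these recursions gives sums over the shortest paths $m=v_0\to\dots\to v_\ell=i$:

$$
\mu_{im}=\mathrm i(-1)^\ell\sum_{\rm paths}\prod_{a=1}^{\ell}\frac{\hat\gamma_{v_av_{a-1}}}{\Omega_{v_a}-\Omega_m},\qquad
\nu_{im}=\mathrm i\sum_{\rm paths}\prod_{a=1}^{\ell}\frac{\hat\gamma_{v_av_{a-1}}}{\Omega_i-\Omega_{v_{a-1}}}.
\tag{12}
$$

A shortest path is determined by its set of nodes. Different paths therefore give different monomials in the independent variables $(\Omega_v-\Omega_m)^{-1}$, $v\ne m$, or respectively $(\Omega_i-\Omega_v)^{-1}$, $v\neq i$. All coefficients are nonzero. Thus the finitely many rational functions (12) are nonzero for almost every $\Omega$. Fix a Diophantine $\Omega$ at which none of them vanishes.

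**Condition (C2).** For small $\kappa>0$, the function $\psi_1$ has a nonzero coefficient at each mode $e_1-e_m$, $m\ne1$. Suppose a translation by $s$ preserves $\Psi_1$. Then $s_1+\psi_1(\theta+s)-\psi_1(\theta)$ is a constant in $2\pi\mathbb Z$. Its mean gives $s_1=0$ modulo $2\pi$. Its coefficient at $e_1-e_m$ then gives $s_m=0$ modulo $2\pi$.

**Condition (C1).** Form the $N\times N$ matrix whose $(i,l)$ entry is the Fourier coefficient, in $\phi$, of $\kappa^{-\ell(1,i)}\,\partial\theta_i/\partial\phi_1$ at the mode $e_l-e_1$. By locality this matrix has a limit as $\kappa\to0$, and the limiting entry vanishes unless $l$ lies on a shortest path from 1 to $i$. Ordering the nodes by distance from 1 makes the limit triangular. Its diagonal entries are $1$ for $i=1$ and $-\mathrm i\nu_{i1}$ otherwise. The matrix is thus invertible for small $\kappa>0$, which implies (C1).

Proposition 1 now gives (a). Since (12) is nonzero for all pairs, any node can play the role of node 1.

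**The measure statement.** In the interior of the box, choose a compact, uniformly Diophantine set $\mathcal D$ that avoids the zeros of (12) and has relative measure at least $1-\delta$. On $\mathcal D$ the coefficients (12) are bounded away from zero. Cauchy's estimates bound the Taylor coefficients and remainders uniformly, so one $\kappa_0$ works for all of $\mathcal D$. For small $\kappa$, the map $\Omega\mapsto\omega(\Omega,\kappa)$ sends $\mathcal D$ injectively into the box, and its inverse has Lipschitz constant $1+o(1)$. The image therefore has relative measure at least $1-\delta-o(1)$. Since $\delta$ is arbitrary, (b) follows. ∎

### 3. Proof of Theorem 2

Programmability controls the propagator, but not the noise collected while an input is applied. We make this noise negligible by inserting a long pause, during which noise of known covariance accumulates.

**Pauses.** In the coordinates $\theta$, the fluctuations are $z=D\Psi^{-1}x$ and the noise matrix is $S(\theta)=D\Psi(\theta)^{-1}\varsigma$. During a pause ($u=0$) the propagator of $z$ is the identity. By equidistribution, uniformly in $\theta$,

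$$
\frac1\tau\int_0^\tau SS^{\mathsf T}(\theta+\Omega t)\,dt\ \longrightarrow\ D:=\frac1{(2\pi)^N}\int_{\mathbb T^N}SS^{\mathsf T}d\theta>0 .
\tag{13}
$$

We always let $\tau\to\infty$ along *return times*, for which $\Omega\tau\to0$ on the torus.

**Target maps.** Choose $r$ disjoint closed boxes $K_\sigma$ in the coordinates $\theta$, with centers $p_\sigma$, whose images under $\Psi$ cover all but a fraction $\delta$ of the torus. Express $(A_\sigma,Q_\sigma)$ in the coordinates $z$ at $p_\sigma$, keeping the same names. This preserves admissibility. Put

$$
B_{2\sigma}=Q_\sigma^{1/2}D^{-1/2},\qquad B_{1\sigma}=B_{2\sigma}^{-1}A_\sigma .
$$

Both matrices have positive determinant and can be joined to $I$ through invertible matrices. Cut off the linear time-dependent fields that generate these paths. This gives $F_1,F_2\in\mathrm{Diff}_0$ that fix each $p_\sigma$ and equal $B_{1\sigma}$ and $B_{2\sigma}$, respectively, near it.

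Choose a norm in which $A_\sigma$ contracts, and a small ball $U_\sigma\subset K_\sigma$ in this norm, centered at $p_\sigma$, on which $F_2F_1$ equals $A_\sigma$. There is $R\in\mathrm{Diff}_0$ that moves the points of each $K_\sigma$ radially toward $p_\sigma$, maps $K_\sigma$ into $U_\sigma$, and is the identity near $p_\sigma$. To obtain it, follow for a long time an inward radial field that is cut off near $p_\sigma$ and just outside $K_\sigma$.

The map $F_2F_1R$ has an attracting fixed point $p_\sigma$ with derivative $A_\sigma$, and its basin contains $K_\sigma$. Every sufficiently $C^1$-close map has a nearby attracting fixed point whose basin still contains this compact set.

**The input.** Choose inputs $u_1,u_2$, bounded by $\eta$, whose maps $\tilde F_1,\tilde F_2$ are $C^1$-close to $F_1R$ and $F_2$. One period consists of $u_1$, a pause of length $\tau$, and $u_2$. For large return times the period map is $C^1$-close to $F_2F_1R$. This gives the stable states, their basins, and $\tilde A_\sigma$ as close to $A_\sigma$ as desired.

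With $u_1,u_2$ fixed, the noise collected during these two inputs contributes $O(1)$ to $\tilde Q_\sigma$, uniformly in $\tau$. By (13),

$$
\tilde Q_\sigma=\tau\,\tilde B_{2\sigma}D\tilde B_{2\sigma}^{\mathsf T}+o(\tau),\qquad T=\tau+O(1),
$$

where $\tilde B_{2\sigma}$ is the derivative of $\tilde F_2$ at the point where the pause ends. This derivative is as close to $B_{2\sigma}$ as desired, and $B_{2\sigma}DB_{2\sigma}^{\mathsf T}=Q_\sigma$. Choose first the accuracy of $u_1,u_2$ and then $\tau$. Returning to the coordinates $x$, and using the continuity of $D\Psi$, completes the proof. ∎

### 4. Proofs of Theorem 3 and Corollary 1

**Construction.** Fix a small $\kappa>0$. As in Section 3, programmability gives an input $u_1$, bounded by $\eta$, whose map has an attracting fixed point with derivative $A$ in the coordinates $\theta$, where

$$
\|A-e^{\kappa G}\|\le\kappa^2 .
\tag{14}
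$$

Let one period consist of $u_1$ followed by a pause of return time $\tau$. For large $\tau$ there is a stable state whose monodromy matrix tends to $A$. Set $L=T/\kappa$ and $y(s)=z(Ls)/\sqrt L$.

**The limit $\tau\to\infty$.** In the time $s$, a period has length $\kappa$, and $u_1$ occupies a vanishing part of it. Let $Y^\kappa$ be the periodically stationary process that performs Brownian motion with covariance rate $D$ and is multiplied by $A$ at the times $\kappa\mathbb Z$. By (13), the two-time covariances of $y$ converge to those of $Y^\kappa$ at times outside $\kappa\mathbb Z$. Here the contributions of earlier periods are dominated by a geometric series.

The propagators during $u_1$ and their inverses are bounded independently of $\tau$, and $SS^{\mathsf T}$ is bounded above and below. Thus (7) applies to $y$ with constants independent of large $\tau$.

The observed fluctuations are $x=D\Psi\,z$. For $0<a<1$ and $s>0$, compute the chosen information measure for the pair

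$$
\big(UY^\kappa(\kappa a),\ VY^\kappa(\kappa a+s)\big).
$$

Let $\mathcal E_\kappa(a,s)$ be its largest deviation from the target value as $U,V$ range over the compact set of values of $D\Psi$. Gaussian information measures are continuous functions of nondegenerate covariance matrices. By (7) and the reverse Fatou lemma, the upper limit of the left side of (5) as $\tau\to\infty$ is at most

$$
\int_0^1\!\!\int_0^\infty \mathcal E_\kappa(a,s)\,ds\,da .
\tag{15}
$$

This expression depends on the input only through $A$.

**The limit $\kappa\to0$.** We have $D\Psi=I+O(\kappa)$ uniformly, and hence $D\to\varsigma\varsigma^{\mathsf T}$. In a norm with $\|e^{sG}\|\le e^{-2cs}$, condition (14) gives $\|A\|\le e^{-c\kappa}$ and $\|A^{-1}\|\le e^{C\kappa}$ for small $\kappa$. It also gives $A^n\to e^{sG}$ whenever $n\kappa\to s$.

The covariances of $Y^\kappa$ therefore converge to those of $Y$, and (7) applies uniformly in small $\kappa$. By dominated convergence, (15) tends to zero for any choice of matrices satisfying (14). The required smallness of $\kappa$ is thus independent of $\eta$. Choosing $\kappa$ small, then $u_1$, and then $\tau$ large proves Theorem 3. ∎

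**Corollary 1.** Put $E_{ji}=\sqrt{\max(\Delta_{ij},0)}$ and $G=-I+\beta E$, with small $\beta>0$. The stationary covariance of $Y$ is $\frac12I+\frac\beta4(E+E^{\mathsf T})+O(\beta^2)$. For fixed $s>0$, its propagator is $e^{-s}(I+\beta sE+O(\beta^2))$. The Gaussian formulas give, for $i\ne j$,

$$
\beta^{-2}\,\mathrm{dMI}^G_{ij}(s)\to\tfrac12e^{-2s}\Big(\frac{E_{ij}+E_{ji}}2+sE_{ji}\Big)^2,\qquad
\beta^{-2}\,\mathrm{dTE}^G_{i\to j}(s)\to\frac{s^2E_{ji}^2}{2(e^{2s}-1)} .
$$

The off-diagonal propagator entries are $O(\beta se^{-s/2})$, and the accumulated noise has variance at least $c\min(s,1)$. Hence both left sides are bounded by $C(1+s)^2e^{-s}$, and we may integrate the limits. Since $E_{ji}^2-E_{ij}^2=\Delta_{ij}$,

$$
\beta^{-2}\,\delta\mathrm{MI}^G\to\tfrac14\Delta,\qquad
\beta^{-2}\,\delta\mathrm{TE}^G\to\Delta\int_0^\infty\frac{s^2\,ds}{2(e^{2s}-1)} .
$$

Fix a small $\beta$ and apply Theorem 3 with $\delta\ll\beta^2$. The matrices $\delta\mathrm{MI}/L$ and $\delta\mathrm{TE}/L$ of the driven network differ entrywise from those of $G$ by less than $2\delta$. This proves the first statement. For the second, apply the first to the finitely many antisymmetric matrices with off-diagonal entries $\pm1$. ∎

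### 5. Proofs of Corollary 2 and Proposition 2

**Corollary 2.** The words $w$ correspond to disjoint closed boxes $K_w$ in the coordinates $\phi$. Choose distinct points $p_w$, with $p_w$ in the interior of $K_{h(w)}$. Since $N\ge2$, some element of $\mathrm{Diff}_0$ takes the center of every $K_w$ to $p_w$. Precompose it with a diffeomorphism in $\mathrm{Diff}_0$ that shrinks each box sufficiently toward its center. The result maps each $K_w$ into the interior of $K_{h(w)}$.

By programmability, the map of some input with $|u|\le\eta$ does the same, with a positive margin. Gronwall's inequality bounds the displacement caused by noise by $C\epsilon\sup_t|W(t)|$, where $W$ is the driving Brownian motion and $t$ ranges over the duration of the input. The Gaussian tail bound for this supremum gives the stated error probability. ∎

**Proposition 2.** The locked phase differences are exponentially stable. They therefore remain within $O(\eta)$ of their locked values for all time, and the Jacobian along the trajectory is $J_0+O(\eta)$, with $J_0$ the Jacobian of the locked state.

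On the second exterior power of $\mathbb R^N$, the generator induced by $J_0$ has eigenvalues $\lambda_a+\lambda_b$, $a<b$, where the $\lambda_a$ are the eigenvalues of $J_0$. All these sums have negative real part. A quadratic Lyapunov function shows that exponential decay persists under sufficiently small time-dependent perturbations. The norm of the induced propagator is $s_1s_2$, which proves the bound. ∎
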